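# Lower Bounds on the Price of Conditional Multiple Inference in the Nested Error Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** With normal random effects, a joint set for $m$ cluster effects can be made valid conditionally on these effects at the cost of a factor $1+O(m^{-1/2})$ in radius. We study how far this phenomenon, pointed out by Kramlinger, Krivobokova and Sperlich, extends beyond normality. The setting is the nested error model with normal errors, known parameters, finitely many cluster sizes in non-vanishing proportions, and a bounded random effect density with four moments. Sets may have any shape, and their size is the median of the $m$-th root of their volume. We bound the log-ratio of the optimal conditional and marginal sizes from both sides by a modulus of continuity of the entropy. For a continuous density, this price can decay like a power of $m$ only if the log-density is an entire function. Among normal location mixtures it does so for the normal law alone. For exponential power effects with exponent $p<2$ the price is of order $(\log m)^{-p-1/2}$, and we find its constant. For Student effects we find its exact order.

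*Keywords and phrases.* Simultaneous inference, conditional coverage, minimum volume, deconvolution, small area estimation.

## 1 Introduction

The nested error regression model of Battese et al. (1988) is a basic linear mixed model for clustered data. It reads

$$
y_{ij}=\mathbf x_{ij}^t\boldsymbol\beta+v_i+e_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n_i, \tag{1}
$$

where the errors $e_{ij}\sim\mathcal N(0,\sigma_e^2)$ and the random effects $v_i\sim g$ are independent. A joint set for the mixed parameters $\mu_i=\mathbf l_i^t\boldsymbol\beta+v_i$ is *marginally* valid if it covers on average over $\mathbf v=(v_1,\dots,v_m)^t$. It is *conditionally* valid if it covers with $\mathbf v$ held fixed. The second guarantee is the relevant one when the clusters are given and their randomness is only a working assumption.

Kramlinger, Krivobokova and Sperlich (2018), henceforth KKS, argued that for normal $g$ the two requirements nearly coincide. If $\mathbf v$ has roughly the right empirical mean and variance, their marginal pivot differs from a conditionally $\chi^2_m$ variable by $O_p(m^{1/2})$. Enlarging the marginal ellipsoid by a factor $1+O(m^{-1/2})$ therefore secures conditional coverage. KKS note that their error order rests on normality, and they report simulations suggesting robustness. Non-normal laws, such as normal mixtures (Verbeke and Lesaffre, 1996) and exponential power laws (Fabrizi and Trivisano, 2010), are established alternatives. One may therefore hope that a better construction makes conditioning equally cheap for them.

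We show that no construction does. Let $\Delta_m$ be the logarithm of the factor by which the best conditionally valid set exceeds the best marginally valid set in radius. The volumes then differ by the factor $\exp(m\Delta_m)$. Under the assumptions of Section 2, and for equal cluster sizes with $\sigma^2=\sigma_e^2/n_i$, we obtain the following rates.

| Random effect density | Price $\Delta_m$ |
|---|---|
| normal | $O(m^{-1/2})$ |
| any other normal location mixture | at least $\exp(-K\sqrt{\log m})$ |
| Student, $\propto(b^2+x^2)^{-(\nu+1)/2}$, $\nu>4$ | $\asymp(\log m)^{-1}\exp(-2b\sqrt{\log m}/\sigma)$ |
| Laplace with scale $b$ | $\sim(3\pi)^{-1}(\sigma/b)^3(\log m)^{-3/2}$ |

These rates hold at each fixed $g$, and both sets are allowed to use $g$. They follow from one general theorem, which identifies the price with the entropy that can be added to $g$ without detectably changing the law of the data.

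The closest earlier work minimizes prior expected volume subject to frequentist coverage. It goes back to Pratt (1961) and was developed for normal means by Brown et al. (1995) and Tseng and Brown (1997); see Casella and Hwang (2012) for a review. Lower bounds in high dimension are known for confidence balls (Li, 1989; Baraud, 2004; Cai and Low, 2006), but these do not control the volume of sets of arbitrary shape. To our knowledge, the gap between the two optimal volumes has not been determined for non-normal effects.

A second line of work treats single effects. Armstrong et al. (2022) give intervals with average coverage under moment conditions. Xie (2026) proves logarithmic minimax rates for posterior quantiles and for coverage given the data, which is a different conditioning from ours. Kim and Sen (2026) show that polynomial rates return for marginal sets when $g$ is a normal location mixture. By Theorem 3 below, that assumption gives no such relief to joint conditional inference.

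Several of our tools are classical. The volume inequality (4) is an information spectrum bound (Han, 2003). One-sided inference on functionals of a density is due to Donoho (1988), Hellinger moduli to Donoho and Liu (1991), and tests between convex sets of laws to Birgé (1984) and Le Cam (1986). Oscillating perturbations are standard in deconvolution (Carroll and Hall, 1988; Fan, 1991), and moment matching was used by Lepski et al. (1999).

Section 2 contains the general results and Section 3 the exact rates. Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Smallest Sets for Multiple Inference

### Marginal Prediction Sets

Fix $\alpha\in(0,1/2)$. We assume throughout:

**(A)** $m\to\infty$, the $n_i$ range over a fixed finite set, and each value in this set is taken by at least $\pi_0m$ clusters, where $\pi_0>0$.

**(B)** The density $g$ is bounded and has mean zero, variance $\sigma_v^2$ and a finite fourth moment.

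We treat $\boldsymbol\beta$, $\sigma_e$ and $g$ as known. Sets for the mixed parameters are then translates of sets for $\mathbf v$. The cluster means of $y_{ij}-\mathbf x_{ij}^t\boldsymbol\beta$ satisfy

$$
y_i=v_i+e_i,\qquad e_i\sim\mathcal N(0,\sigma_i^2),\qquad\sigma_i^2=\sigma_e^2/n_i .
$$

The within-cluster residuals are independent of $(\mathbf v,\mathbf y)$. Accordingly, a *set* is any jointly measurable subset of $\mathbb R^m$ that depends on $\mathbf y=(y_1,\dots,y_m)^t$ and on an independent randomization.

Write $|\cdot|$ for volume, $\phi_s$ for the $\mathcal N(0,s^2)$ density and $h(q)=-\int q\log q$ for the entropy. Put

$$
\ell=-\log g,\qquad f_i=g*\phi_{\sigma_i},\qquad\sigma_*=\max_i\sigma_i .
$$

The letters $c$ and $K$ denote positive constants that do not depend on $m$ and may change from line to line.

Let $\mathrm P$ be the law under (1). A set $\mathcal M$ is marginally valid if $\mathrm P(\mathbf v\in\mathcal M)\ge1-\alpha$. The smallest median radius of such a set is

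$$
\mathrm{rad}_M=\inf\big\{r:\ \mathrm P(|\mathcal M|^{1/m}\le r)\ge1/2\text{ for some marginally valid }\mathcal M\big\}.
$$

It is governed by the average entropy of an effect given the data,

$$
\bar h=\frac1m\sum_{i=1}^m\{h(g)+h(\phi_{\sigma_i})-h(f_i)\}.
$$

**Lemma 1.** *Under (A) and (B), $\log\mathrm{rad}_M=\bar h+O(m^{-1/2})$.*

### Conditional Confidence Sets

For $0<D\le\infty$ let

$$
\mathcal V_D=\Big\{\mathbf v:\ \Big|\sum_iv_i\Big|\le D\sqrt m,\quad\Big|\sum_i(v_i^2-\sigma_v^2)\Big|\le D\sqrt m\Big\}.
$$

These are conditions (C1) and (C2) of KKS, with an explicit constant and with the variance held at its true value. A set $\mathcal C$ is conditionally valid if $\mathrm P(\mathbf v\in\mathcal C\mid\mathbf v)\ge1-\alpha$ for all $\mathbf v\in\mathcal V_D$. Define $\mathrm{rad}_C$ like $\mathrm{rad}_M$, with conditionally valid sets in place of marginally valid ones. The *price of conditioning* is

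$$
\Delta_m=\log(\mathrm{rad}_C/\mathrm{rad}_M).
$$

All results on $\Delta_m$ hold for every $D\in[D_0,\infty]$, with $D_0$ the constant of Theorem 1. Thus the lower bounds need coverage only under the two moment conditions, while the upper bounds give coverage on all of $\mathbb R^m$.

We compare sizes because an $O_p(m^{1/2})$ change in a $\chi_m^2$ pivot can shift the level, even for normal effects. For example, let $\sigma_i=\sigma_v=1$ and $\|\mathbf v\|^2=m$. The marginal pivot is $\|\mathbf e-\mathbf v\|^2/2$, with conditional mean $m$ and variance $3m/2$. The conditional coverage of the marginal ellipsoid then tends to $\Phi\{2\Phi^{-1}(1-\alpha)/\sqrt3\}$, not to $1-\alpha$. Our proofs use no result of KKS.

Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance, and put $R=2(\int x^4g)^{1/4}+4\sigma_e$. Define

$$
\omega_\sigma(\varepsilon)=\sup\Big\{h(q)-h(g):\ H(q*\phi_\sigma,g*\phi_\sigma)\le\varepsilon,\ \int x^4q\le R^4\Big\}, \tag{2}
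$$

where $q$ ranges over probability densities. Let $\bar\omega(\varepsilon)=m^{-1}\sum_i\omega_{\sigma_i}(\varepsilon)$.

**Theorem 1.** *Under (A) and (B) there are constants $c,K,D_0$ such that, for all $D\in[D_0,\infty]$ and all large $m$,*

$$
\{1-o(1)\}\,\bar\omega(cm^{-1/2})-Km^{-1/2}\ \le\ \Delta_m\ \le\ \bar\omega(Km^{-1/2})+Km^{-1/2}.
$$

A conditionally valid set must also cover effects drawn from any density that the data cannot distinguish from $g$. The density with the largest entropy dictates the volume, which gives the lower bound. The upper bound shows that there is no further obstacle.

### When Conditioning Is Cheap

**Theorem 2.** *Let (A) and (B) hold.*

1. *If $g>0$ and $\ell=\psi*\phi_{\sigma_*}$ with $|\psi(y)|\le K(1+y^2)$, then $\Delta_m=O(m^{-1/2})$.*
2. *If $\Delta_m=O(m^{-1/2})$, then $\ell=\psi*\phi_{\sigma_*}$ holds $g$-almost everywhere for some $\psi\in L^2(g*\phi_{\sigma_*})$.*
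3. *If $g$ is continuous and $\Delta_m=O(m^{-a})$ for some $a\in(0,1/2]$, then $g>0$ everywhere and $\ell$ extends to an entire function of order at most $2(1-a)/a$.*

Up to the growth condition, the parametric rate thus holds exactly when $\log g(v_i)$ has an unbiased estimator of finite variance in the smallest clusters. This is the range condition of van der Vaart (1991) for the functional $q\mapsto\int\ell q$. For normal effects $\ell$ is quadratic, so part 1 applies.

Part 3 concerns $\log g$. Smoothness of $g$ itself is not enough, as the next result shows.

**Theorem 3.** *Let (A) and (B) hold, and let $g=\Pi*\phi_s$ for a probability measure $\Pi$ and some $s>0$. If $g$ is not normal, its entire extension has a zero with imaginary part $b>0$. For any such zero and all large $m$,*

$$
\Delta_m\ge\frac c{\log m}\exp\Big\{-2b\sqrt{(s^{-2}+\sigma_*^{-2})\log m}\Big\}.
$$

*Hence, in this class, $\Delta_m=O(m^{-a})$ for some $a>0$ if and only if $g$ is normal.*

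## 3 Examples and Exact Rates

**Theorem 4.** *Let (A) hold, and let $b,s,x_0>0$.*

1. *If $g(x)\propto\exp(-|x/b|^p)$ with $0<p<2$, then*
$$
\Delta_m\sim\frac{p\,\Gamma(p+1)^2\sin^2(\pi p/2)}{\pi(2p+1)\Gamma(1/p)}\cdot\frac1m\sum_{i=1}^m\Big(\frac{\sigma_i}{b\sqrt{\log m}}\Big)^{2p+1}.
$$
2. *If $g(x)\propto(b^2+x^2)^{-(\nu+1)/2}$ with $\nu>4$, then*
$$
\Delta_m\asymp(\log m)^{-1}\exp\big(-2b\sqrt{\log m}/\sigma_*\big).
$$
3. *If $g\propto\exp(-|\cdot|*\phi_s)$, then $\Delta_m=O(m^{-1/2})$ for $s\ge\sigma_*$, while for $s<\sigma_*$*
$$
\Delta_m=m^{-s^2/(s^2+\sigma_*^2)+o(1)}.
$$
4. *If $g(x)=\{\phi_s(x-x_0)+\phi_s(x+x_0)\}/2$, then $-\log\Delta_m\asymp\sqrt{\log m}$.*

The constant in part 1 vanishes as $p$ approaches the normal value $2$. Part 3 shows that every exponent in $(0,1/2)$ occurs. It also shows that, for one and the same law, the parametric rate can depend on the smallest cluster size passing a threshold. By part 4, the exponent in Theorem 3 has the right order.

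The lower bounds can also be stated in terms of coverage.

**Proposition 1.** *Let (A) and (B) hold. Let $g$ be a non-normal density as in Theorem 3, or a density as in part 1 or 2 of Theorem 4. Suppose that, for some $a>0$, the sets $\mathcal M_m$ satisfy*

$$
\mathrm P\big\{|\mathcal M_m|^{1/m}\le(1+m^{-a})\,\mathrm{rad}_M\big\}\to1 .
$$

*Then $\inf_{\mathbf v\in\mathcal V_{D_0}}\mathrm P(\mathbf v\in\mathcal M_m\mid\mathbf v)\to0$.*

For these laws, an efficient marginal set therefore fails completely at some effects with the right empirical mean and variance. No enlargement by a factor $1+m^{-a}$ repairs this.

## 4 Discussion

The results clarify the role of the moment conditions of KKS. For general $g$, a condition that makes conditioning cheap is

$$
\sum_i\ell(v_i)\le m\,h(g)+K\sqrt m .
$$

It confines $\mathbf v$ to a set of volume at most $\exp\{mh(g)+K\sqrt m\}$. By (6) below, coverage on that set costs $O(m^{-1/2})$. For normal $g$ the condition is a bound on the empirical variance, which the data can verify to the required precision. For the laws in Proposition 1 they cannot.

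The lower bounds on $\mathrm{rad}_C$ apply all the more when parameters have to be estimated. The set behind the upper bound uses $g$ and serves to prove sharpness; we make no claim about adaptation or computation. The results are asymptotic, and the slow rates may dominate $m^{-1/2}$ only for very large $m$. Random slopes and non-normal errors are not covered.

## Appendix

### Auxiliary results

We use the following standard facts. Total variation is at most $H$. The squared distance $H^2$ is convex, subadditive over products, and does not increase under convolution. It is bounded by both the Kullback–Leibler and the $\chi^2$ divergence. Entropy is concave and does not decrease under convolution.

For every density $q$,

$$
\int_{\{q\le1\}}q\log^2q\le K+\int x^2q. \tag{3}
$$

Indeed, $\log^2q\le x^2$ where $e^{-|x|}\le q\le1$, and $q\log^2q\le K\sqrt q\le Ke^{-|x|/2}$ where $q<e^{-|x|}$. Hence $\log g(v_i)$ and $\log f_i(y_i)$ have bounded variances under $\mathrm P$. The moment constraint in (2) gives $0\le\omega_\sigma\le K$.

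Let $\mathrm Q$ be the law of the model with independent effects $v_i\sim q_i$. Let $\mathrm{tv}$ be the total variation distance between the laws of $\mathbf y$ under $\mathrm P$ and $\mathrm Q$. Put

$$
I=I_1+I_2,\qquad I_1=-\sum_i\log\{q_i(v_i)\phi_{\sigma_i}(e_i)\},\qquad I_2=\sum_i\log f_i(y_i).
$$

For every set $\mathcal C$ and every real $T$,

$$
\mathrm Q(\mathbf v\in\mathcal C)\le\mathrm P(\log|\mathcal C|>T-\sqrt m)+\mathrm{tv}+\mathrm Q(I<T)+e^{-\sqrt m}. \tag{4}
$$

To see this, note that on $\{I\ge T\}$ the $\mathrm Q$-density of $(\mathbf v,\mathbf y)$ is at most $e^{-T}\prod_if_i(y_i)$. The integral of this bound over $\{\mathbf v\in\mathcal C,\ \log|\mathcal C|\le T-\sqrt m\}$ is at most $e^{-\sqrt m}$. The other three terms bound the probabilities of the excluded events.

When one value $\sigma$ of the $\sigma_i$ is fixed, write $\omega=\omega_\sigma$, $f=g*\phi_\sigma$ and

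$$
\chi(\delta)^2=\int|\delta*\phi_\sigma|^2/f .
$$

**Lemma 2.** *(a) If $\int\delta=0$, $|\delta|\le\gamma g$ with $\gamma\le1$, and $\chi(\delta)\le\varepsilon$, then*

$$
\omega(\varepsilon)\ge\int\ell\delta-\frac{1+\gamma}2\int\frac{\delta^2}g .
$$

*(b) If $g>0$ and $\ell=\psi*\phi_\sigma+r$, with $|\psi(y)|\le B(1+y^2)$ and $r$ bounded, then*

$$
\omega(\varepsilon)\le KB\varepsilon+\tfrac12e^{\|r\|_\infty}\int gr^2 ,
$$

*where $K$ does not depend on $B$, $r$ or $\varepsilon$.*

*Proof.* (a) The density $g+\delta\le2g$ is feasible in (2). With $u=\delta/g$,

$$
h(g+\delta)-h(g)=\int\ell\delta-\int g\{(1+u)\log(1+u)-u\}.
$$

The expression in braces equals $\sum_{k\ge2}(-u)^k/\{k(k-1)\}$, which is at most $(1+|u|)u^2/2$.

(b) Let $q$ be feasible. Its Kullback–Leibler divergence from the density proportional to $ge^r$ is nonnegative. Thus $h(q)\le\int q(\ell-r)+\log\int ge^r$, and

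$$
h(q)-h(g)\le\int(q*\phi_\sigma-f)\psi+\int g(e^r-1-r).
$$

By Cauchy–Schwarz, the first term is at most $\varepsilon\{2\int(q*\phi_\sigma+f)\psi^2\}^{1/2}\le KB\varepsilon$. Taylor's formula bounds the second. ∎

### Proof for Lemma 1

Let $p(\boldsymbol\theta\mid\mathbf y)$ be the conditional density of $\mathbf v$. For $q_i=g$ we have $I=-\log p(\mathbf v\mid\mathbf y)$, with mean $m\bar h$ and variance $O(m)$. By Chebyshev's inequality, the set

$$
\{\boldsymbol\theta:-\log p(\boldsymbol\theta\mid\mathbf y)\le m\bar h+K\sqrt m\}
$$

is marginally valid for large $K$. Its volume is at most $\exp(m\bar h+K\sqrt m)$.

Conversely, apply (4) with $\mathrm Q=\mathrm P$ and $T=m\bar h-K\sqrt m$. For large $K$ and $m$, every marginally valid set satisfies $\mathrm P(\log|\mathcal M|>T-\sqrt m)>1/2$, because $\alpha<1/2$. ∎

### Proof for Theorem 1

*Lower bound.* Fix $\sigma$ and $\varepsilon$, and abbreviate $\omega=\omega_\sigma(\varepsilon)$. We first construct a nearly extremal density whose logarithm has controlled variance.

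Choose $q_0$ feasible in (2) with $h(q_0)\ge h(g)+\max(0,\omega-1/m)$. The midpoint $\bar q=(q_0+g)/2$ is also feasible. Therefore

$$
\omega\ge h(\bar q)-\frac{h(q_0)+h(g)}2=\frac{\mathrm{KL}(q_0\|\bar q)+\mathrm{KL}(g\|\bar q)}2\ge\frac{H^2(q_0,\bar q)}2 .
$$

Let $G=\sup g$. On $\{q_0>2G\}$ we have $\bar q\le3q_0/4$, and so $\int_{\{q_0>2G\}}q_0\le K\omega$.

Put $q=q_0*\phi_{1/m}$. Then $q\le m$, $h(q)\ge h(q_0)$ and $\int x^2q\le K$. Moreover,

$$
H(q*\phi_\sigma,f)\le\varepsilon+H(\phi_{1/m}*\phi_\sigma,\phi_\sigma)=\varepsilon+O(m^{-2}).
$$

By Jensen's inequality,

$$
\int_{\{q>4G\}}q\le2\int(q-2G)_+\le2\int(q_0-2G)_+\le K\omega .
$$

Together with (3), this gives $\int q\log^2q\le K(1+\omega\log^2m)$.

Let $q_i$ be this density for $\sigma=\sigma_i$. Write $\bar\omega=\bar\omega(\varepsilon)$ and $s_m^2=m(1+\bar\omega\log^2m)$. Then $\mathrm{tv}\le\sqrt m\,\varepsilon+o(1)$, and

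$$
\mathrm E_{\mathrm Q}I_1+\mathrm E_{\mathrm P}I_2\ge m(\bar h+\bar\omega)-1,\qquad\mathrm{Var}_{\mathrm Q}I_1+\mathrm{Var}_{\mathrm P}I_2\le Ks_m^2 .
$$

For $u\ge1$ take $T=m(\bar h+\bar\omega)-1-2us_m$. Since $I_2$ depends only on $\mathbf y$, Chebyshev's inequality gives $\mathrm Q(I<T)\le K/u^2+\mathrm{tv}$.

Next, $\sum_iv_i=\sum_iy_i-\sum_ie_i$ and

$$
\sum_i(v_i^2-\sigma_v^2)=\sum_i(y_i^2-\sigma_v^2-\sigma_i^2)-\sum_i(2v_ie_i+e_i^2-\sigma_i^2).
$$

The sums in $\mathbf y$ have mean zero and variance $O(m)$ under $\mathrm P$. The sums involving $\mathbf e$ have mean zero and variance $O(m)$ under $\mathrm Q$. Hence $\mathrm Q(\mathbf v\in\mathcal V_D)\ge1-\mathrm{tv}-K/D^2$.

The conditional law of the data given $\mathbf v$ is the same under $\mathrm P$ and $\mathrm Q$. So (4) yields, for every set $\mathcal C$,

$$
\begin{aligned}
&\Big(1-\mathrm{tv}-\frac K{D^2}\Big)\inf_{\mathbf v\in\mathcal V_D}\mathrm P(\mathbf v\in\mathcal C\mid\mathbf v)\\
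&\qquad\le\mathrm P\Big(\frac{\log|\mathcal C|}m>\bar h+\bar\omega-\frac{4us_m}m\Big)+2\,\mathrm{tv}+\frac K{u^2}+e^{-\sqrt m}.
\end{aligned} \tag{5}
$$

Here $s_m/m\le m^{-1/2}+\bar\omega/\log m+(\log m)^3/m$.

Take $\varepsilon=cm^{-1/2}$. Choose $c$ small, and $u$ and $D_0$ large, so that

$$
(1-\alpha)(1-c-K/D_0^2)-2c-K/u^2>1/2 .
$$

For a conditionally valid set and large $m$, the probability on the right of (5) then exceeds $1/2$. With Lemma 1, this proves the lower bound.

*Upper bound.* Consider first the $N\ge\pi_0m$ clusters that share one value $\sigma$. Let $\varepsilon=K_1m^{-1/2}$, with $K_1$ chosen below, and put

$$
\mathcal Q=\Big\{q:\ \int x^4q\le R^4,\ h(q)>h(g)+\omega_\sigma(\varepsilon)\Big\}.
$$

If $\mathcal Q$ is empty, omit all conditions involving $w$ in what follows. Otherwise let $\mathcal F$ be the $L^1$-closure of $\{q*\phi_\sigma:q\in\mathcal Q\}$. It is convex. By tightness of $\mathcal Q$ and Scheffé's lemma, it is compact and consists of strictly positive densities. By (2), each of them is at Hellinger distance at least $\varepsilon$ from $f$.

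Let $f^\circ\in\mathcal F$ maximize the affinity $\rho=\int\sqrt{ff^\circ}$, so that $\rho\le1-\varepsilon^2/2$. Put $w=\sqrt{f/f^\circ}$. Along the segment from $f^\circ$ to any $\tilde f\in\mathcal F$, the affinity has a nonpositive right derivative at $f^\circ$. The difference quotients of the integrand are monotone by concavity, so we may differentiate under the integral. We obtain

$$
\int w\tilde f\le\rho\quad\text{for all }\tilde f\in\mathcal F,\qquad\int f/w=\rho .
$$

With $|\boldsymbol\theta|_4=(N^{-1}\sum_i\theta_i^4)^{1/4}$, define within this group of clusters

$$
\begin{aligned}
S_\sigma&=\Big\{\boldsymbol\theta:\ |\boldsymbol\theta|_4\le R,\ \frac1N\sum_i(w*\phi_\sigma)(\theta_i)>\rho\Big\},\\
A_\sigma&=\Big\{|\mathbf y|_4\le R/2,\ \prod_iw(y_i)\ge1\Big\}.
\end{aligned}
$$

These have three properties.

First, $\log|S_\sigma|\le N\{h(g)+\omega_\sigma(\varepsilon)\}$. Indeed, suppose $|S_\sigma|>0$, and let $q$ be the average of the $N$ marginal densities of the uniform law on $S_\sigma$. Then $\int x^4q\le R^4$ and $\int w\,(q*\phi_\sigma)>\rho$, so $q\notin\mathcal Q$. Subadditivity and concavity of entropy give $\log|S_\sigma|\le Nh(q)$, which proves the claim.

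Second, $\mathrm P(A_\sigma^c)\le\rho^N+o(1)$. This follows from Markov's inequality for $\prod_iw(y_i)^{-1}$ and from the law of large numbers, since $(\mathrm Ey_i^4)^{1/4}<R/2$.

Third, $\mathrm P(A_\sigma\mid\mathbf v=\boldsymbol\theta)\le\rho^N+o(1)$ uniformly in $\boldsymbol\theta\notin S_\sigma$. If $|\boldsymbol\theta|_4>R$, the event forces $|\mathbf e|_4>R/2$, which has vanishing probability. Otherwise its probability is at most $\prod_i(w*\phi_\sigma)(\theta_i)\le\rho^N$, by Markov's inequality and the inequality of arithmetic and geometric means.

Now let $S\subset\mathbb R^m$ be the product of the $S_\sigma$, and let $A$ be the intersection of the $A_\sigma$. Since $\rho^N\le\exp(-\pi_0K_1^2/2)$, a large $K_1$ ensures, for large $m$, that

$$
\mathrm P(A)\ge3/4,\qquad\sup_{\boldsymbol\theta\notin S}\mathrm P(A\mid\mathbf v=\boldsymbol\theta)\le\alpha/2 .
$$

Let $\mathcal E(\mathbf y)=\{\boldsymbol\theta:\sum_i(y_i-\theta_i)^2/\sigma_i^2\le\chi^2_{m,1-\alpha/2}\}$. Define $\mathcal C=\mathcal E(\mathbf y)\cap S$ on $A$, and $\mathcal C=\mathcal E(\mathbf y)$ otherwise. This set has conditional coverage at least $1-\alpha$ at every point of $\mathbb R^m$.

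It remains to bound its volume. On $\mathcal E(\mathbf 0)$ the density of $\mathbf e$ is at least $\exp\{-\sum_ih(\phi_{\sigma_i})-K\sqrt m\}$. Hence $\log|\mathcal E(\mathbf 0)|\le\sum_ih(\phi_{\sigma_i})+K\sqrt m$. By Fubini's theorem,

$$
\mathrm E\,\frac{|\mathcal E(\mathbf y)\cap S|}{\prod_if_i(y_i)}=\int|\mathcal E(\mathbf y)\cap S|\,d\mathbf y=|S|\,|\mathcal E(\mathbf 0)| .
$$

Apply Markov's inequality to this ratio and Chebyshev's inequality to $I_2$. With probability at least $3/4$,

$$
\log|\mathcal E(\mathbf y)\cap S|\le\log|S|-mh(g)+m\bar h+K\sqrt m. \tag{6}
$$

Both $A$ and (6) hold with probability at least $1/2$. The bound on $|S|$ and Lemma 1 complete the proof. ∎

### Proof for Theorem 2

For part 1, note that $\ell$ has a representation of the same kind for each $\sigma\le\sigma_*$, obtained by convolving $\psi$ with a normal density. Apply Lemma 2(b) with $r=0$, and then Theorem 1.

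For parts 2 and 3 take $\sigma=\sigma_*$. Suppose $\Delta_m=O(m^{-a})$ with $a\le1/2$. Theorem 1 and (A) give $\omega(cm^{-1/2})=O(m^{-a})$. Since $\omega$ is monotone and bounded,

$$
\omega(\varepsilon)\le K\varepsilon^{2a}\qquad\text{for all }\varepsilon>0. \tag{7}
$$

Let $a=1/2$, and let $u$ be bounded with $\int ug=0$. Apply Lemma 2(a) to $\delta=\pm tug$ and let $t\downarrow0$. By (7),

$$
\Big|\int\ell ug\Big|\le K\chi(ug).
$$

So $(ug*\phi_\sigma)/f\mapsto\int\ell ug$ is a bounded linear functional on a subspace of $L^2(f)$. By the Riesz theorem there is $\psi\in L^2(f)$ with

$$
\int\ell ug=\int\psi\,(ug*\phi_\sigma)=\int(\psi*\phi_\sigma)\,ug
$$

for all such $u$. Hence $\ell-\psi*\phi_\sigma$ is constant $g$-almost everywhere. Absorbing the constant into $\psi$ proves part 2.

For part 3, let $J$ be a nondegenerate compact interval on which $g>0$. Translate coordinates so that $J=[-L,L]$; this does not affect the quantities in Lemma 2(a). Let $P_k$ be the Legendre polynomial of degree $k$ rescaled to $J$, so that $|P_k|\le1$ on $J$. Put $c_k=\int_J\ell P_k$.

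We have $f(y)\ge c\int_J\phi_\sigma(y-x)\,dx\ge c\,\phi_\sigma(y)$, and

$$
\int\frac{\phi_\sigma(y-x)\phi_\sigma(y-x')}{\phi_\sigma(y)}\,dy=e^{xx'/\sigma^2}.
$$

Expanding the exponential and using orthogonality gives, for $k\ge1$,

$$
\chi(P_k1_J)^2\le K\sum_{j\ge k}\frac{(\int_Jx^jP_k)^2}{\sigma^{2j}j!}\le\frac{K^k}{k!}.
$$

The $c_k$ are bounded. So for a small $\eta>0$ independent of $k$, Lemma 2(a) applies to $\delta=\eta c_kP_k1_J$ and gives an entropy gain of at least $\eta c_k^2/2$. By (7), $c_k^2\le K(c_k^2K^k/k!)^a$, that is,

$$
|c_k|\le K^k(k!)^{-a/(2-2a)}.
$$

Laplace's integral formula gives $|P_k(z)|\le(1+2|z|/L)^k$ for complex $z$. The Legendre series $\sum_k(2k+1)c_kP_k(z)/(2L)$ therefore converges locally uniformly to an entire function of order at most $(2-2a)/a$. This function equals $\ell$ on $J$.

By the identity theorem, the same function arises for all $J$ in one connected component of $\{g>0\}$. At a finite endpoint of that component, continuity of $g$ would force $\ell\to\infty$, which is impossible for an entire function. The component is therefore $\mathbb R$. ∎

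### Proof for Theorem 3

The function $g(z)=\int\phi_s(z-u)\,d\Pi(u)$ is entire and satisfies

$$
|g(x+\mathrm i\eta)|\le e^{\eta^2/(2s^2)}g(x). \tag{8}
$$

It thus has order at most two. If it had no zero, Hadamard's factorization theorem would make $\log g$ a polynomial of degree at most two, and $g$ would be normal. Its zeros are non-real and come in conjugate pairs. Let $z_0$ be a zero with imaginary part $b>0$ and multiplicity $k$.

We need a standard score bound (cf. Jiang and Zhang, 2009). Two applications of Jensen's inequality give

$$
\frac{s^2}2\Big\{\frac{g'(x)}{g(x)}\Big\}^2\le\log\frac{\phi_s(0)}{g(x)}\le\int\frac{(x-u)^2}{2s^2}\,d\Pi(u).
$$

So $|g'(x)|\le K(1+|x|)g(x)$. For $t\ge1$ define the entire function

$$
F(z)=g(z)(z-z_0)^{-k}e^{\mathrm itz}.
$$

On the real line, $|F'|\le Ktg$ and $\int F'=0$. Integration by parts gives

$$
\int\ell F'=\int g'(x)(x-z_0)^{-k}e^{\mathrm itx}\,dx .
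$$

The only singularity of the last integrand is a simple pole at $z_0$. Its residue is a fixed nonzero multiple of $e^{\mathrm itz_0}$. Move the contour to height $b+1$. This is allowed because $g'$ is bounded on horizontal strips and integrable on horizontal lines. The shifted integral is $O(e^{-(b+1)t})$. Hence, for large $t$,

$$
\Big|\int\ell F'\Big|\ge ce^{-bt}. \tag{9}
$$

Take $\sigma=\sigma_*$ and $\kappa^{-2}=s^{-2}+\sigma^{-2}$. In $(F'*\phi_\sigma)(y)=\int F(x)\phi_\sigma'(y-x)\,dx$, move the contour to height $\eta=\kappa^2t$. For large $t$ we have $\eta\ge b+1$, and (8) gives

$$
|(F'*\phi_\sigma)(y)|\le\sigma^{-2}e^{-\kappa^2t^2/2}\int(|y-x|+\eta)\,\phi_\sigma(y-x)g(x)\,dx .
$$

The last integral equals $f(y)\,\mathrm E(|e_i|+\eta\mid y_i=y)$ for a cluster with $\sigma_i=\sigma$. It follows that $\chi(F')\le Kte^{-\kappa^2t^2/2}$.

Let $t=\sqrt{2\log(1/\varepsilon)}/\kappa$ and $\delta=\mathrm{Re}(\zeta F')$. Here $|\zeta|=c_1t^{-2}e^{-bt}$, and the phase of $\zeta$ makes $\zeta\int\ell F'$ positive. For small $\varepsilon$ we have $|\delta|\le g$ and $\chi(\delta)\le\varepsilon$. Lemma 2(a) and (9) yield

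$$
\omega(\varepsilon)\ge(cc_1-Kc_1^2)\,t^{-2}e^{-2bt}.
$$

Choose $c_1$ small and apply Theorem 1. For $\varepsilon=cm^{-1/2}$ we have $t=\sqrt{\log m}/\kappa+o(1)$, which gives the stated bound. The normal case is covered by part 1 of Theorem 2. ∎

### Proof for Theorem 4

All four densities satisfy (B), and

$$
\ell(x)=\ell(0)+a_2x^2+\int_0^\infty(1-\cos tx)\lambda(t)\,dt. \tag{10}
$$

By standard cosine integrals, the coefficients are as follows.

| Part | $a_2$ | $\lambda(t)$ |
|---|---|---|
| 1 | $0$ | $(2/\pi)\Gamma(p+1)\sin(\pi p/2)\,b^{-p}t^{-1-p}$ |
| 2 | $0$ | $(\nu+1)e^{-bt}/t$ |
| 3 | $0$ | $(2/\pi)e^{-s^2t^2/2}/t^2$ |
| 4 | $1/(2s^2)$ | $-1/\{t\sinh(bt)\}$, with $b=\pi s^2/(2x_0)$ |

Fix $\sigma$, and define

$$
\tau_\varepsilon=\frac{\sqrt{2\log(1/\varepsilon)}}\sigma,\qquad r_\tau(x)=-\int_\tau^\infty\cos(tx)\lambda(t)\,dt,\qquad\Lambda(\tau)=\frac\pi2\sup g\int_\tau^\infty\lambda^2 .
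$$

By Plancherel's theorem, $\int r_\tau^2=\pi\int_\tau^\infty\lambda^2$. Also $\|r_\tau\|_\infty\to0$ as $\tau\to\infty$.

*Upper bounds on $\omega$.* We have $\ell=\psi*\phi_\sigma+r_\tau$ with

$$
\psi(y)=\ell(0)+a_2(y^2-\sigma^2)+\int_\tau^\infty\lambda+\int_0^\tau\{1-e^{\sigma^2t^2/2}\cos ty\}\lambda(t)\,dt .
$$

In modulus, the expression in braces is at most $Kt^2(1+y^2)$ for $t\le1$, and at most $2e^{\sigma^2t^2/2}$ for $t>1$. Lemma 2(b) gives, as $\tau\to\infty$,

$$
\omega(\varepsilon)\le K\varepsilon\Big\{1+\int_1^\tau e^{\sigma^2t^2/2}|\lambda(t)|\,dt\Big\}+\{1+o(1)\}\Lambda(\tau). \tag{11}
$$

In parts 1, 2 and 4 take $\tau=\tau_\varepsilon-K_2$ for a large constant $K_2$. The first term is then $O(e^{-K_2\sigma^2\tau_\varepsilon})$ and is negligible. We obtain $\omega(\varepsilon)\le\{1+o(1)\}\Lambda(\tau_\varepsilon)$ in part 1, and $\omega(\varepsilon)\le K\tau_\varepsilon^{-2}e^{-2b\tau_\varepsilon}$ in parts 2 and 4.

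In part 3 with $\sigma\le s$, Lemma 2(b) applies with $r=0$ and gives $\omega(\varepsilon)\le K\varepsilon$. For $\sigma>s$ take $\tau^2=2\log(1/\varepsilon)/(s^2+\sigma^2)$ in (11). This gives $\omega(\varepsilon)\le K\varepsilon^{2s^2/(s^2+\sigma^2)}$.

*Lower bounds on $\omega$.* Part 4 is covered by Theorem 3, so let $a_2=0$. Let $k$ be an even probability density in the Schwartz class, and put

$$
W(x)=\int k(z)\cos(zx)\,dz,\qquad u_t(x)=2\pi k(t)g(x)-W(x)\cos tx .
$$

Fourier inversion gives $\int u_t=0$. Together with (10) it also gives

$$
\int\ell u_t=2\pi k(t)\{h(g)-\ell(0)\}+\pi\int_0^\infty\{k(t-z)+k(t+z)-2k(t)\}\lambda(z)\,dz. \tag{12}
$$

In part 2 let $k$ be supported on $[-1,1]$. Then $|u_t|\le Kg$. For $t>2$, (12) and the monotonicity of $\lambda$ give $\int\ell u_t\ge\pi\lambda(t)/2$. The Fourier transform of $u_t*\phi_\sigma$ is

$$
-\pi\{k(\xi-t)+k(\xi+t)\}e^{-\sigma^2\xi^2/2}.
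$$

Moreover, $1/f(y)\le K(1+y^{2j})$ for some integer $j$. Plancherel's theorem therefore gives $\chi(u_t)\le Kt^je^{-\sigma^2(t-1)^2/2}$. Take $t=\tau_\varepsilon+2$ and $\delta=c_1\lambda(t)u_t$ with $c_1$ small. For small $\varepsilon$, Lemma 2(a) applies and shows that

$$
\omega(\varepsilon)\ge c\lambda(t)^2\asymp\tau_\varepsilon^{-2}e^{-2b\tau_\varepsilon}.
$$

In parts 1 and 3 let $k=\phi_{1/L}$, so that $W(x)=e^{-x^2/(2L^2)}$. Here $L$ is fixed, and constants may depend on it. Again $W\le Kg$ and $|u_t|\le Kg$. Put $\kappa^{-2}=L^{-2}+\sigma^{-2}$. Completing the square shows that

$$
|\{W\cos(t\,\cdot)\}*\phi_\sigma|\le e^{-\kappa^2t^2/2}\,W*\phi_\sigma .
$$

Since $\kappa\le L$, it follows that $\chi(u_t)\le Ke^{-\kappa^2t^2/2}$. In (12), bound the second difference by Taylor's formula for $z\le1$. This gives

$$
\int\ell u_t=\pi\int_1^\infty k(t-z)\lambda(z)\,dz+O\big(t^2e^{-L^2(t-1)^2/2}\big). \tag{13}
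$$

In part 3 choose $L>s$. Then (13) is at least $c\lambda(t)$ for large $t$. Take $\delta=c_1\lambda(t)u_t$ with $c_1$ small and $t^2=2\log(1/\varepsilon)/(s^2+\kappa^2)$. Lemma 2(a) gives

$$
\omega(\varepsilon)\ge c\lambda(t)^2=\varepsilon^{2s^2/(s^2+\kappa^2)+o(1)}.
$$

As $L\to\infty$ we have $\kappa\to\sigma$. For $\sigma>s$ the exponent thus matches the upper bound.

In part 1, $\lambda(t-z)/\lambda(t)\le(1+|z|)^{1+p}$ whenever $t-z\ge1$. By dominated convergence, (13) is asymptotic to $\pi\lambda(t)$. Put

$$
\delta=g(0)\int_\tau^\infty u_t\,\lambda(t)\,dt=g(0)Wr_\tau+O(e^{-L^2\tau^2/2})\,g .
$$

Since $g(0)=\sup g$, we have

$$
|\delta|\le K\tau^{-p}g,\qquad\chi(\delta)\le K\tau^{-p}e^{-\kappa^2\tau^2/2},\qquad\int\ell\delta\sim2\Lambda(\tau).
$$

Further, $r_\tau(x)=\tau^{-p}r_1(\tau x)$ with $r_1\in L^2$, and $W^2/g$ is bounded and continuous. Rescaling and dominated convergence give

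$$
\int\frac{\delta^2}g\sim g(0)\int r_\tau^2=2\Lambda(\tau).
$$

Take $\tau=\sigma\tau_\varepsilon/\kappa$. Lemma 2(a) yields

$$
\omega(\varepsilon)\ge\{1-o(1)\}(\kappa/\sigma)^{2p+1}\Lambda(\tau_\varepsilon).
$$

Letting $L\to\infty$ proves $\omega(\varepsilon)\sim\Lambda(\tau_\varepsilon)$. With $g(0)=p/\{2b\Gamma(1/p)\}$,

$$
\Lambda(\tau)=\frac{p\,\Gamma(p+1)^2\sin^2(\pi p/2)}{\pi(2p+1)\Gamma(1/p)}\,(b\tau)^{-2p-1}.
$$

Finally, if $\varepsilon$ is any constant multiple of $m^{-1/2}$, then $\tau_\varepsilon=\sqrt{\log m}/\sigma+o(1)$. Theorem 1 and (A) now give all four claims. ∎

### Proof for Proposition 1

The proofs for Theorems 3 and 4 show that $m^{a'}\bar\omega(1/m)\to\infty$ for every $a'>0$. Apply (5) to $\mathcal M_m$ with $\varepsilon=1/m$ and $D=D_0$. Then $\mathrm{tv}\to0$, and the factor on the left eventually exceeds $1/2$. For fixed $u$, the probability on the right tends to zero by Lemma 1 and the assumption on $\mathcal M_m$. Hence

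$$
\limsup_{m\to\infty}\ \inf_{\mathbf v\in\mathcal V_{D_0}}\mathrm P(\mathbf v\in\mathcal M_m\mid\mathbf v)\le2K/u^2 .
$$

Let $u\to\infty$. ∎
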